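# On the Tightness of Weighted Lower Bounds on the Probability of a Union of Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on $P(\bigcup_{i=1}^N A_i)$ in terms of $\{P(A_i)\}$ and the weighted sums $\{\sum_j c_jP(A_i\cap A_j)\}$ are easy to compute, but for general events they can be too small by a factor of order $N$. We consider the events that a random vector with a log-concave density on $\mathbb R^d$ falls in given half-spaces. We prove that the second-moment bound with the best nonnegative weights is then within a factor $C^d$ of the union probability, where $C$ is an absolute constant. The factor depends neither on $N$ nor on how rare the events are. For Gaussian vectors, the worst-case factor of this bound has exact order $2^d/\sqrt d$. For Gaussian vectors of unrestricted dimension it is $N^{2/3+o(1)}$, and no bound that uses only individual and pairwise probabilities and is valid for arbitrary events has a smaller exponent. Examples show that neither the weights nor log-concavity can be dropped.

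## 1. Introduction

The best lower bound on $P(\bigcup_{i=1}^N A_i)$ given the individual and pairwise probabilities is the value of a linear program (LP) with $2^N$ variables. Computing optimal bounds from given intersection probabilities is NP-hard [16], and much work has gone into tractable substitutes (see [6]). These include the de Caen (DC) bound [12], the Kuai-Alajaji-Takahara (KAT) bound [18], the Yang-Alajaji-Takahara (YAT) bounds [26] and the Gallot-Kounias (GK) bound [15, 17]. In [27], Yang, Alajaji and Takahara introduced bounds that use $\{P(A_i)\}$ and $\{\sum_j c_jP(A_i\cap A_j)\}$ for a weight vector $\boldsymbol c$. They found numerically that good weights improve on the unweighted bounds.

This leaves open how close such bounds come to the true probability in the problems for which they were designed. We call the ratio of the union probability to a lower bound the *loss* of that bound. For a fixed signal set in Gaussian noise, the loss of the DC bound tends to one as the noise vanishes [24]. Conditions under which second-order bounds give the right error exponent are found in [4, 9]. Weighted second-moment bounds are known to have bounded loss for percolation on trees [21] and for Markov chains [5]. To our knowledge, no guarantee that is uniform in the number and position of the events was known for the unions of half-spaces that arise in detection and in stochastic programming.

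In this paper, we prove such guarantees. Let $A_i=\{X\in H_i\}$, where the $H_i$ are half-spaces of $\mathbb R^d$, and let $\ell_+$ be the second-moment bound with optimal nonnegative weights.

- If $X$ has a log-concave density, the loss of $\ell_+$ is at most $C^d$ (Theorem 3.1).
- If $X$ is Gaussian, the largest loss of $\ell_+$ in dimension $d$ is $\Theta(2^d/\sqrt d)$ (Theorem 3.2).
- If $X$ is Gaussian and $d$ is unrestricted, the largest loss with $N$ events is $N^{2/3+o(1)}$, both for $\ell_+$ and for the full LP (Theorem 3.3).

The upper estimates on the loss carry over to the GK bound and to the bounds of [27] with optimized weights.

More specifically, duality reduces the first result to an $L^2$ inequality for averages over half-spaces. Cap coverings [3], recently extended to log-concave measures [22], compare unions of half-spaces with families of disjoint pieces. Here we must also control the overlaps, and from dimension three on these cannot be kept bounded by discarding events (Example 3). We control their second moment through the Laplace transform on a convex cone. The Gaussian results rest on a separate comparison of half-spaces with shifted Gaussian densities.

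The results cover maximum a posteriori (MAP) detection in Gaussian noise with any signal set, priors and signal-to-noise ratio. They also cover minimum-distance detection in log-concave noise, and joint linear chance constraints with log-concave data.

Section 2 gives the dual description of $\ell_+$ and relates it to existing bounds. Section 3 presents the main theorems, and Section 4 gives numerical values and examples. The longer proofs are in the appendices.

## 2. Weighted Lower Bounds via Duality

We discard null events and write
$$
U=\bigcup_{i=1}^N A_i,\qquad \alpha_i=P(A_i)>0,\qquad \Sigma_{ij}=P(A_i\cap A_j).
$$
Inequalities between vectors are entrywise. The random variable $S_{\boldsymbol c}=\sum_i c_i1_{A_i}$ vanishes outside $U$, so the Cauchy-Schwarz inequality gives
$$
P(U)\ \ge\ \ell(\boldsymbol c):=\frac{(ES_{\boldsymbol c})^2}{ES_{\boldsymbol c}^2}=\frac{(\boldsymbol c^T\boldsymbol\alpha)^2}{\boldsymbol c^T\boldsymbol\Sigma\boldsymbol c} \tag{1}
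$$
whenever the denominator is positive. This bound uses only $\boldsymbol\alpha$ and the weighted sums $\boldsymbol\Sigma\boldsymbol c$. Define
$$
\ell_+=\max_{\boldsymbol c\ge0,\ \boldsymbol c\ne0}\ell(\boldsymbol c).
$$
Since $\ell_+\ge\max_i\alpha_i$, its loss is at most $N$. The next lemma is the standard duality for capacities, written for events.

**Lemma 2.1.** *(a) Let $\boldsymbol B$ be a symmetric matrix with nonnegative entries and diagonal $\boldsymbol\alpha$. Then $2\boldsymbol c^T\boldsymbol\alpha-\boldsymbol c^T\boldsymbol B\boldsymbol c$ has a maximizer $\boldsymbol c^*$ over $\boldsymbol c\ge0$, and*
$$
\boldsymbol B\boldsymbol c^*\ge\boldsymbol\alpha,\qquad \boldsymbol c^{*T}\boldsymbol B\boldsymbol c^*=\boldsymbol c^{*T}\boldsymbol\alpha. \tag{2}
$$
*For $\boldsymbol B=\boldsymbol\Sigma$, the common value in (2) is $\ell_+$.*

*(b) If $E[f\mid A_i]\ge1$ for all $i$, then $\ell_+\le Ef^2$. If $E[f\mid A_i]=1$ for all $i$, then $\ell(\boldsymbol c)\le Ef^2$ also for weights of arbitrary sign.*

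*Proof.* (a) For $\boldsymbol c\ge0$ the objective is at most $\sum_i\alpha_i(2c_i-c_i^2)$, so a maximizer exists. The relations (2) are its first-order conditions. When $\boldsymbol B=\boldsymbol\Sigma$, the maximum along the ray through $\boldsymbol c$ is $\ell(\boldsymbol c)$. The overall maximum is therefore $\ell_+$, and by (2) it equals $\boldsymbol c^{*T}\boldsymbol\alpha$.

(b) In both cases $|\boldsymbol c^T\boldsymbol\alpha|\le|E[fS_{\boldsymbol c}]|\le(Ef^2)^{1/2}(ES_{\boldsymbol c}^2)^{1/2}$. ∎

In particular, the optimal weights are found by a convex quadratic program in $N$ variables.

### 2.1. Relation to the GK, LP and weighted YAT bounds

The GK bound $\ell_{\rm GK}$ is the maximum of $\ell(\boldsymbol c)$ over real weights [14]. Let $\ell_{\rm LP}$ be the least union probability among all systems of events with the same matrix $\boldsymbol\Sigma$. Every lower bound that depends only on $\boldsymbol\Sigma$ and is valid for arbitrary events is at most $\ell_{\rm LP}$. Hence
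$$
\ell_+\le\ell_{\rm GK}\le\ell_{\rm LP}\le P(U). \tag{3}
$$
For strictly positive weights, the two bounds of [27] satisfy $\ell_{\text{NEW-II}}(\boldsymbol c)\ge\ell_{\text{NEW-I}}(\boldsymbol c)\ge\ell(\boldsymbol c)$ [27, Remarks 1 and 3]. By continuity of $\ell(\boldsymbol c)$, their suprema over positive weights are at least $\ell_+$.

### 2.2. Relation to the Kounias bound

Kounias [17] applies the second Bonferroni inequality to a subfamily $I$, which is chosen algorithmically in [19]. The resulting bound is $s_1-s_2$, where
$$
s_1=\sum_{i\in I}\alpha_i,\qquad s_2=\sum_{i,j\in I,\ i<j}\Sigma_{ij}.
$$
One pass through the events comes within a constant of $\ell_+$. Start with $I$ empty, and add $i$ whenever $\sum_{j\in I}\Sigma_{ij}<\alpha_i/2$. At the end $s_2\le s_1/2$, and $f=2\sum_{j\in I}1_{A_j}$ satisfies $E[f\mid A_i]\ge1$ for every $i$. Lemma 2.1(b) gives
$$
\ell_+\le4(s_1+2s_2)\le8s_1\le16(s_1-s_2).
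$$
Thus each guarantee for $\ell_+$ below holds for this $O(N^2)$ procedure with an extra factor 16.

## 3. New Guarantees for Unions of Half-Spaces

From now on, *half-space events* of a random vector $X\in\mathbb R^d$ are events $A_i=\{X\in H_i\}$, where $H_1,\dots,H_N$ are closed half-spaces.

### 3.1. Guarantee when $X$ is log-concave

**Theorem 3.1.** *Let $X$ have a log-concave density on $\mathbb R^d$. For any finite family of half-space events of $X$,*
$$
\ell_+\le P(U)\le\Lambda_d^2\,\ell_+,\qquad \Lambda_d:=2\pi e^2(2d+1)(4d+5)\,16^d. \tag{4}
$$
*In particular, the loss of $\ell_+$ is at most $C^d$ for an absolute constant $C$.*

*Proof.* Let $\mu$ be the law of $X$, and identify events with subsets of $\mathbb R^d$. Put
$$
w_\mu(x,y)=\inf\{\mu(H): H\text{ is a closed half-space containing }x\text{ and }y\}.
$$
This function is upper semicontinuous, hence measurable. In Appendix A we prove that, for all measurable $f,g\ge0$,
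$$
\iint\frac{g(x)f(y)}{w_\mu(x,y)}\,d\mu(x)\,d\mu(y)\le\Lambda_d\,\|g\|_{L^2(\mu)}\|f\|_{L^2(\mu)}. \tag{5}
$$
Take $f=S_{\boldsymbol c^*}$, with $\boldsymbol c^*$ given by Lemma 2.1(a) for $\boldsymbol B=\boldsymbol\Sigma$. Then $\|f\|_{L^2(\mu)}^2=\ell_+$, and for every $x\in H_i$,
$$
1\le\frac1{\mu(H_i)}\int_{H_i}f\,d\mu\le\int\frac{f(y)}{w_\mu(x,y)}\,d\mu(y).
$$
Integrating over $x\in U$ and applying (5) with $g=1_U$ yields $P(U)\le\Lambda_d\,P(U)^{1/2}\ell_+^{1/2}$. ∎

**Remark 1** (Inequality (5) vs. maximal and Hilbert inequalities). By (5), the maximal operator
$$
Mf(x)=\sup_{H\ni x,\ \mu(H)>0}\frac1{\mu(H)}\int_H|f|\,d\mu
$$
has norm at most $\Lambda_d$ on $L^2(\mu)$, for every $\mu$ with a log-concave density. The link between maximal inequalities and overlap estimates is classical [10]. For Lebesgue measure on a convex set, a related analogue of the Hilbert matrix is studied by Bampouras and Perfekt [2]; see also [1].

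**Corollary 1** (Two-sided bounds from weighted information). *Under the assumptions of Theorem 3.1, let $\boldsymbol c\ge0$ be such that all the sums $\gamma_i=\sum_jc_jP(A_i\cap A_j)$ are positive. Then*
$$
\frac{(\sum_ic_i\alpha_i)^2}{\sum_ic_i\gamma_i}\ \le\ P(U)\ \le\ \Lambda_d^2\,\Big(\max_i\frac{\alpha_i}{\gamma_i}\Big)^2\sum_ic_i\gamma_i .
$$
*For $\boldsymbol c=\boldsymbol c^*$, the ratio of the two bounds is $\Lambda_d^2$.*

*Proof.* Apply Lemma 2.1(b) to $f=(\max_i\alpha_i/\gamma_i)S_{\boldsymbol c}$, and use (1) and (4). At $\boldsymbol c^*$, the relations (2) give $\max_i\alpha_i/\gamma_i=1$ and $\sum_ic_i\gamma_i=\sum_ic_i\alpha_i$. ∎

### 3.2. Sharp guarantees when $X$ is Gaussian

For Gaussian vectors we determine the worst-case loss in each dimension up to an absolute constant.

**Theorem 3.2.** *For any finite family of half-space events of a Gaussian vector in $\mathbb R^d$,*
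$$
P(U)\le G_d\,\ell_+,\qquad G_d:=\frac8\pi\int_0^{\pi/2}(1+\sin^2\vartheta)^d\,d\vartheta\ \le\ \sqrt{8\pi}\,\frac{2^d}{\sqrt d}. \tag{6}
$$
*Conversely, for every $d\ge1$ and $\varepsilon>0$ there is such a family with*
$$
P(U)\ge(1-\varepsilon)\,g_d\,\ell_{\rm GK},\qquad g_d:=\frac{\Gamma(d)}{\Gamma(\frac{d+1}2)^2}\ \ge\ \frac{2^d}{\sqrt{2\pi d}}. \tag{7}
$$

*Proof.* See Appendix B. ∎

By (3) and (7), exponential growth in $d$ cannot be avoided in Theorem 3.1, even if negative weights are allowed. The next result does not involve the dimension.

**Theorem 3.3.** *For any $N$ half-space events of a Gaussian vector of any finite dimension,*
$$
P(U)\le4N^{2/3}\,\ell_+. \tag{8}
$$
*Conversely, there is an absolute constant $c_0>0$ such that, for every $N\ge3$, some $N$ Gaussian half-space events satisfy*
$$
P(U)\ge c_0\,\frac{N^{2/3}}{(\log N)^{5/6}}\,\ell_{\rm LP}. \tag{9}
$$

*Proof.* See Appendix C. ∎

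**Remark 2** (The bound $\ell_+$ vs. the LP bound). For Gaussian half-space events, $N$ well-chosen weighted sums give the same worst-case exponent in $N$ as the LP with $2^N$ variables and all pairwise probabilities.

**Remark 3** (Error probabilities). Consider $M\ge2$ distinct signals $s_1,\dots,s_M\in\mathbb R^d$ with positive priors $\pi_1,\dots,\pi_M$ and additive noise $X\sim N(0,\sigma^2I)$. When $s_m$ is sent, the MAP error event is, up to a null set,
$$
\bigcup_{j\ne m}\Big\{\langle X,s_j-s_m\rangle\ge\tfrac12|s_j-s_m|^2+\sigma^2\log\frac{\pi_m}{\pi_j}\Big\}.
$$
Let $\bar\ell$ be the average of the corresponding bounds $\ell_+$ under the priors. At every noise level, the error probability $P_e$ satisfies
$$
\bar\ell\le P_e\le\min\{G_d,\,4(M-1)^{2/3}\}\,\bar\ell .
$$
Now suppose that the signal is multiplied by an independent Rayleigh amplitude $R$ known to a minimum-distance receiver. The error events become $\{\langle X,s_j-s_m\rangle\ge R|s_j-s_m|^2/2\}$. These are half-space events of the log-concave vector $(X,R)$, so Theorem 3.1 applies in dimension $d+1$.

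## 4. Numerical Examples

Table 1 evaluates the constants of Theorem 3.2, using $G_d=4\sum_{k=0}^d\binom dk\binom{2k}k4^{-k}$. The worst-case Gaussian loss of both $\ell_+$ and $\ell_{\rm GK}$ lies between the two rows.

**Table 1.** Constants of Theorem 3.2, with $g_d$ rounded down and $G_d$ rounded up.

| $d$ | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| $g_d$ | 1.27 | 2 | 3.39 | 10.86 | 37.25 |
| $G_d$ | 9.5 | 15.75 | 27.10 | 86.72 | 296.45 |

The following examples show the roles of the weights, of log-concavity and of the second moment in Theorem 3.1.

**Example 1** (Unweighted sums do not suffice). Let $X$ be uniform on a disc. Take $k\ge2$ disjoint caps of probability $p$. Inside each, take a smaller cap of probability $p/k$ and list it $n=k(k-1)$ times. Then $N=k(n+1)\le k^3$ and $P(U)=\ell_+=kp$. The sum $\sum_j\Sigma_{ij}$ equals $kp$ for a large cap and $(n+1)p/k$ for a small one.

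Another system has the same probabilities and the same unweighted sums. In it, the $k$ large events coincide. On a disjoint set of probability $np/(n+1)$, a uniformly chosen set of $n+1$ of the $kn$ small events occurs. This union has probability less than $2p$.

Hence every bound that is valid for arbitrary events and uses only $\boldsymbol\alpha$ and $\boldsymbol\Sigma\boldsymbol 1$ has loss at least $N^{1/3}/2$ on this planar example. This includes the DC, KAT and unweighted YAT bounds.

**Example 2** (Log-concavity cannot be dropped). Let $X$ be uniform on the $N+1$ points $(0,-N^2)$ and $(j,j^2)$, $1\le j\le N$. Let $H_j=\{(u,v):v\le2ju-j^2\}$. Among these points, $H_j$ contains exactly $(0,-N^2)$ and $(j,j^2)$. Then $P(U)=1$. Equal weights are optimal by symmetry and Lemma 2.1(b), so
$$
\ell_+=\ell_{\rm GK}=\frac{4N}{(N+1)^2}.
$$

**Example 3** (No higher moment works in all dimensions). For $q>1$ and $\boldsymbol c\ge0$, Hölder's inequality gives
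$$
P(U)\ge\big((ES_{\boldsymbol c})^q/ES_{\boldsymbol c}^q\big)^{1/(q-1)}. \tag{10}
$$
Fix $d\ge3$, and let $X$ be uniform on $\{(x_0,x')\in\mathbb R\times\mathbb R^{d-1}:|x'|\le x_0\le1\}$. For small $\varepsilon$ and unit vectors $\theta\in\mathbb R^{d-1}$, put
$$
A_\theta=\{x_0-(1-\varepsilon^2)\langle x',\theta\rangle\le\varepsilon^2\}.
$$
These events have three properties.

- On $A_\theta$ we have $0\le x_0-\langle x',\theta\rangle\le2\varepsilon^2$, and the component of $x'$ orthogonal to $\theta$ has length at most $2\varepsilon$. So $P(A_\theta)=O(\varepsilon^d)$.
- Every $A_\theta$ contains $\{x_0\le\varepsilon^2/2\}$, which has probability of order $\varepsilon^{2d}$.
- Their union contains $\{x_0\le\frac12,\ x_0-|x'|<\varepsilon^2/2\}$. So some finite subfamily has union probability at least a constant times $\varepsilon^2$.

For this subfamily and any nonnegative weights, the right side of (10) is $O(\varepsilon^{d(q-2)/(q-1)})$. The loss is therefore unbounded when $q>2+2/(d-2)$. Thus $q=2$ is the largest exponent for which a result like Theorem 3.1 holds in every dimension.

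If at most $b$ events of a subfamily can occur together, then (10) with unit weights on that subfamily is at least $1/b$ times the probability of its union. Hence no subfamily of bounded overlap covers a fixed fraction of $U$ in this example.

## 5. Conclusion

For half-space events of a vector with a log-concave density, the individual probabilities and one well-chosen vector of weighted pairwise sums determine the union probability up to a factor depending only on the dimension. For Gaussian vectors, the worst-case loss of $\ell_+$ is $\Theta(2^d/\sqrt d)$ in terms of the dimension and $N^{2/3+o(1)}$ in terms of the number of events.

The constant in Theorem 3.1 is too large for numerical use, and our results only place the best exponential base between 2 and 256. We also leave open whether $\ell_{\rm LP}$ can have loss exponential in $d$ on Gaussian half-space events.

## References

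[1] K. Bampouras, Helson inequality, Hankel operators, and weak factorization on Paley-Wiener spaces of convex domains, arXiv:2609.10730.

[2] K. Bampouras and K.-M. Perfekt, Boundary-weighted Fourier inequalities for convex domains, arXiv:2608.19806.

[3] I. Bárány and D. G. Larman, Convex bodies, economic cap coverings, random polytopes, *Mathematika*, **35** (1988), 274–291.

[4] A. Barg and A. McGregor, Distance distribution of binary codes and the error probability of decoding, arXiv:cs/0407011.

[5] I. Benjamini, R. Pemantle and Y. Peres, Martin capacity for Markov chains, *Ann. Probab.*, **23** (1995), 1332–1346.

[6] E. Boros and J. Lee, Boole's probability bounding problem, linear programming aggregations, and nonnegative quadratic pseudo-Boolean functions, arXiv:2110.10672.

[7] W.-K. Chen, A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses, arXiv:2311.08351.

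[8] V. Chernozhukov, D. Chetverikov and K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, *Probab. Theory Related Fields*, **162** (2015), 47–70.

[9] A. Cohen and N. Merhav, Lower bounds on the error probability of block codes based on improvements on de Caen's inequality, *IEEE Trans. Inform. Theory*, **50** (2004), 290–310.

[10] A. Córdoba and R. Fefferman, A geometric proof of the strong maximal theorem, *Ann. of Math.*, **102** (1975), 95–100.

[11] J. W. Craig, A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations, *Proc. IEEE MILCOM*, 1991, 571–575.

[12] D. de Caen, A lower bound on the probability of a union, *Discrete Math.*, **169** (1997), 217–220.

[13] L. Fejér and F. Riesz, Über einige funktionentheoretische Ungleichungen, *Math. Z.*, **11** (1921), 305–314.

[14] C. Feng, L. Li and J. Shen, Some inequalities in functional analysis, combinatorics, and probability theory, *Electron. J. Combin.*, **17** (2010).

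[15] S. Gallot, A bound for the maximum of a number of random variables, *J. Appl. Probab.*, **3** (1966), 556–558.

[16] P. Kaski, H. Mannila and C. K. Mohapatra, Optimal union probability interval is NP-hard, arXiv:2605.03556.

[17] E. G. Kounias, Bounds for the probability of a union, with applications, *Ann. Math. Statist.*, **39** (1968), 2154–2158.

[18] H. Kuai, F. Alajaji and G. Takahara, A lower bound on the probability of a finite union of events, *Discrete Math.*, **215** (2000), 147–158.

[19] H. Kuai, F. Alajaji and G. Takahara, Tight error bounds for nonuniform signaling over AWGN channels, *IEEE Trans. Inform. Theory*, **46** (2000), 2712–2718.

[20] G. Kuperberg, From the Mahler conjecture to Gauss linking integrals, *Geom. Funct. Anal.*, **18** (2008), 870–892.

[21] R. Lyons, Random walks, capacity and percolation on trees, *Ann. Probab.*, **20** (1992), 2043–2088.

[22] M. Pafis, Economic cap coverings for log-concave measures, arXiv:2611.29013.

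[23] C. A. Rogers and G. C. Shephard, Convex bodies associated with a given convex body, *J. London Math. Soc.*, **33** (1958), 270–281.

[24] G. Séguin, A lower bound on the error probability for signals in white Gaussian noise, *IEEE Trans. Inform. Theory*, **44** (1998), 3168–3175.

[25] F.-Y. Wang, Logarithmic Sobolev inequalities on noncompact Riemannian manifolds, *Probab. Theory Related Fields*, **109** (1997), 417–424.

[26] J. Yang, F. Alajaji and G. Takahara, Lower bounds on the probability of a finite union of events, arXiv:1401.5543.

[27] J. Yang, F. Alajaji and G. Takahara, On bounding the union probability using partial weighted information, arXiv:1506.08331.

## Appendix A. Proof of Inequality (5)

We write $|K|$ for the volume of a set and $K^\circ$ for its polar. We use two known results on convex bodies in $\mathbb R^d$.

- If $M=-M$, then $|M|\,|M^\circ|\ge\pi^d/d!$. This is Kuperberg's form of the Bourgain-Milman inequality [20, Corollary 1.6].
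- If $0\in L$, then $|\operatorname{conv}(L\cup-L)|\le2^d|L|$ (Rogers and Shephard [23]).

In Steps 1–3, $K\subset\mathbb R^d$ is a fixed convex body.

**Step 1: the Laplace transform on a cone.** Let $n=d+1$ and
$$
\mathcal C=\{(t,tx):t\ge0,\ x\in K\},\qquad \mathcal C^*=\{\xi\in\mathbb R^n:\langle z,\xi\rangle\ge0\text{ for all }z\in\mathcal C\}.
$$
For real $F\in L^2(\mathcal C)$, put $\mathcal LF(\xi)=\int_{\mathcal C}e^{-\langle z,\xi\rangle}F(z)\,dz$. We claim that
$$
\int_{\mathcal C^*}(\mathcal LF)^2\,d\xi\le(2\pi)^n\int_{\mathcal C}F^2\,dz. \tag{11}
$$
We apply the contour argument of Fejér and Riesz [13] along each ray. Suppose first that $F$ is smooth with compact support in the interior of $\mathcal C$. For a unit vector $\theta\in\mathcal C^*$, the function $h(s)=\int e^{-s\langle z,\theta\rangle}F(z)\,dz$ is entire. Integration by parts gives $|s^kh(s)|\le\|\partial_\theta^kF\|_1$ for $\operatorname{Re}s\ge0$ and every $k$.

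We may therefore rotate the integral of $h(s)^2s^{n-1}$ from the positive real axis to the positive imaginary axis. With $\widehat F(\xi)=\int e^{-\mathrm i\langle z,\xi\rangle}F(z)\,dz$, this gives
$$
\int_0^\infty\mathcal LF(r\theta)^2r^{n-1}dr=\mathrm i^n\int_0^\infty\widehat F(r\theta)^2r^{n-1}dr\le\int_0^\infty|\widehat F(r\theta)|^2r^{n-1}dr.
$$
Integrating over $\theta$ and using Plancherel's theorem proves (11) for such $F$.

For $\xi$ in the interior of $\mathcal C^*$, the function $e^{-\langle\cdot,\xi\rangle}$ lies in $L^2(\mathcal C)$. Approximation in $L^2$ and Fatou's lemma now give (11) in general.

**Step 2: caps and polar volumes.** Let $m$ be an interior point of $K$. The vector $(\xi_0,-\eta)$ lies in $\mathcal C^*$ exactly when $\xi_0\ge\max_{x\in K}\langle\eta,x\rangle$. Hence
$$
\varphi(m):=\int_{\mathcal C^*}e^{-\langle(1,m),\xi\rangle}d\xi=\int_{\mathbb R^d}\exp\Big(-\max_{x\in K}\langle\eta,x-m\rangle\Big)d\eta=d!\,|(K-m)^\circ|.
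$$
Let $M=(K-m)\cap(m-K)$. A half-space $H$ containing $m$ contains at least half of the symmetric set $m+M\subset K$, so $|K\cap H|\ge|M|/2$. Also, $M^\circ$ is the convex hull of $(K-m)^\circ$ and its negative, so $|M^\circ|\le2^d|(K-m)^\circ|$. Kuperberg's inequality yields
$$
\varphi(m)\,|K\cap H|\ge\tfrac12(\pi/2)^d. \tag{12}
$$

**Step 3: the inequality for convex bodies.** Let $w_K(x,y)$ be the infimum of $|K\cap H|$ over closed half-spaces containing $x$ and $y$. We claim that, for $f,g\ge0$ in $L^2(K)$,
$$
\mathcal B(g,f):=\iint_{K\times K}\frac{g(x)f(y)}{w_K(x,y)}\,dx\,dy\le\beta_d\,\|g\|_2\|f\|_2,\qquad\beta_d:=2\pi(2d+1)8^d. \tag{13}
$$
A half-space containing $x$ and $y$ contains the segment between them. So if $x,y$ are interior points of $K$ and $m\in[x,y]$, then (12) gives
$$
\varphi(m)\ge\frac{(\pi/2)^d}{2\,w_K(x,y)}.
$$
Apply (11) to $F(t,tx)=e^{-t}g(x)$. The volume element on $\mathcal C$ is $t^d\,dt\,dx$, so the right side of (11) equals $\pi^{d+1}d!\,\|g\|_2^2$. By Tonelli's theorem and homogeneity, the left side equals
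$$
\iint_{K\times K}g(x)g(y)\int_0^\infty\!\!\int_0^\infty\frac{e^{-s-t}s^dt^d}{(s+t)^{d+1}}\,\varphi\Big(\frac{sx+ty}{s+t}\Big)\,ds\,dt\,dx\,dy.
$$
The substitution $s=\lambda u$, $t=(1-\lambda)u$ shows that
$$
\int_0^\infty\!\!\int_0^\infty\frac{e^{-s-t}s^dt^d}{(s+t)^{d+1}}\,ds\,dt=\frac{(d!)^3}{(2d+1)!}.
$$
Combining these facts,
$$
\mathcal B(g,g)\le2\pi\,2^d(2d+1)\binom{2d}d\|g\|_2^2\le\beta_d\|g\|_2^2.
$$
The kernel is symmetric and nonnegative, so $|\mathcal B(h,h)|\le\beta_d\|h\|_2^2$ also for signed $h$. Polarization gives (13).

**Step 4: log-concave densities.** Write the density of $\mu$ as $\rho=e^{-V}$, with $V$ convex and lower semicontinuous. For $j\in\mathbb Z$, let
$$
K_j=\{V\le j\},\qquad E_j=\{j-1<V\le j\}.
$$
The sets $K_j$ are compact and convex. Those with empty interior are null and can be ignored.

Let $x\in E_i$ and $y\in E_j$ with $i\le j$, and let the half-space $H$ contain both points. For $0<\lambda<1$, the set $(1-\lambda)x+\lambda(K_j\cap H)$ lies in $H$, and $V\le i+\lambda(j-i)$ on it. Therefore
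$$
\mu(H)\ge\lambda^de^{-i-\lambda(j-i)}\,|K_j\cap H|.
$$
We also have $\sqrt{\rho(x)\rho(y)}\le e^{1-(i+j)/2}$. Choose $\lambda=d/(2d+2)$, so that $\lambda^{-d}\le e\,2^d$ and $\frac12-\lambda=\frac1{2d+2}$. Then
$$
\frac{\sqrt{\rho(x)\rho(y)}}{w_\mu(x,y)}\le\frac{e^2\,2^d\,e^{-(j-i)/(2d+2)}}{w_{K_j}(x,y)}.
$$
The case $i>j$ is symmetric.

Put $u_i=\|g1_{E_i}\|_{L^2(\mu)}$ and $v_j=\|f1_{E_j}\|_{L^2(\mu)}$. Apply (13) on $K_{\max(i,j)}$ to $g\sqrt\rho\,1_{E_i}$ and $f\sqrt\rho\,1_{E_j}$. The left side of (5) is then at most
$$
e^22^d\beta_d\sum_{i,j}e^{-|i-j|/(2d+2)}u_iv_j\ \le\ e^22^d\beta_d\,(4d+5)\,\|g\|_{L^2(\mu)}\|f\|_{L^2(\mu)}.
$$
The last step uses the Cauchy-Schwarz inequality for each fixed $i-j$, together with $\sum_{k\in\mathbb Z}e^{-|k|/(2d+2)}\le4d+5$. This proves (5). ∎

## Appendix B. Proof of Theorem 3.2

**Step 1: comparison with shifted Gaussians.** If some $\alpha_i\ge1/2$, then $P(U)\le2\ell_+$, and both (6) and (8) hold. Otherwise, writing $X$ as an affine image of a standard Gaussian vector, we may assume that
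$$
X\sim N(0,I_d),\qquad H_i=\{x:\langle x,\theta_i\rangle\ge t_i\},\qquad|\theta_i|=1,\quad t_i>0.
$$
Let $a_i=t_i\theta_i$, and let $\phi_i$ be the density of $N(a_i,I_d)$. Let $Z$ be a standard normal variable and $Q(t)=P(Z\ge t)$.

Suppose that a Borel set $T$ satisfies $T+s\theta_i\subset T$ either for all $s\ge0$ or for all $s\le0$. We claim that
$$
P(X\in T\cap H_i)\le2\alpha_i\int_T\phi_i. \tag{14}
$$
Let $X^\perp$ be the component of $X$ orthogonal to $\theta_i$. The function $h(s)=P(a_i+X^\perp+s\theta_i\in T)$ is monotone, and $\int_T\phi_i=Eh(Z)$. The left side of (14) is $\alpha_iEh(\zeta)$, where $\zeta\ge0$ has the law of $\langle X,\theta_i\rangle-t_i$ given $A_i$. Since $Q$ is log-concave, for $s\ge0$,
$$
P(\zeta>s)=\frac{Q(t_i+s)}{Q(t_i)}\le\frac{Q(s)}{Q(0)}=P(|Z|>s).
$$
If $h$ is nondecreasing, then $Eh(\zeta)\le Eh(|Z|)\le2Eh(Z)$. If $h$ is nonincreasing, then $Eh(\zeta)\le h(0)\le2Eh(Z)$. This proves (14).

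We apply (14) first to the union. Let $D_i$ be the set of points $x$ at which $i$ is the smallest index maximizing $\langle x,\theta_i\rangle-t_i$. These sets partition $\mathbb R^d$. Moreover $D_i+s\theta_i\subset D_i$ for $s\ge0$, since $\langle\theta_i,\theta_j\rangle\le1$. This monotonicity is familiar from the study of Gaussian maxima [8]. A point of $D_i$ lies in the union exactly when it lies in $H_i$, so
$$
P(U)\le2W,\qquad\text{where}\quad W:=\sum_i\alpha_ip_i,\quad p_i:=\int_{D_i}\phi_i. \tag{15}
$$

Next we apply it to pairs. The set $T=\{\alpha_i\phi_i\le\alpha_j\phi_j\}$ is a half-space, the empty set or the whole space. Hence (14) applies to $T$ and to $T^c$ for every index, and
$$
\Sigma_{ij}\le P(X\in T\cap H_i)+P(X\in T^c\cap H_j)\le2\int\min(\alpha_i\phi_i,\alpha_j\phi_j). \tag{16}
$$
Put $\delta_{ij}=|a_i-a_j|$. Using $\min(u,v)=\sqrt{uv}\,e^{-|\log(u/v)|/2}$, the last integral equals
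$$
\sqrt{\alpha_i\alpha_j}\;e^{-\delta_{ij}^2/8}\,E\exp\Big(-\tfrac12\big|\log(\alpha_i/\alpha_j)+\delta_{ij}Z\big|\Big).
$$
Among intervals of a given length, the centered one has the largest normal probability. So the expectation is at most $Ee^{-\delta_{ij}|Z|/2}=2e^{\delta_{ij}^2/8}Q(\delta_{ij}/2)$, and
$$
\Sigma_{ij}\le4\sqrt{\alpha_i\alpha_j}\;Q(\delta_{ij}/2). \tag{17}
$$

**Step 2: proof of (6).** We use the weights $\boldsymbol p=(p_1,\dots,p_N)^T$. Craig's formula [11] states that
$$
Q(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\vartheta)}\,d\vartheta,\qquad x\ge0.
$$
For $\sigma=\sin\vartheta$, let $\psi_i$ be the square root of the density of $N(a_i,\sigma^2I_d)$. Then $\int\psi_i\psi_j=e^{-\delta_{ij}^2/(8\sigma^2)}$, and (17) gives
$$
\boldsymbol p^T\boldsymbol\Sigma\boldsymbol p\le\frac4\pi\int_0^{\pi/2}\Big\|\sum_ip_i\sqrt{\alpha_i}\,\psi_i\Big\|_2^2\,d\vartheta. \tag{18}
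$$
We estimate the norm by the Cauchy-Schwarz argument behind Wang's Harnack inequality [25] for the heat kernel. Let $k$ be the density of $N(0,(1+\sigma^2)I_d)$. Since $\sum_i\int_{D_i}k(u-w)\,du=1$ for every $w$,
$$
\Big(\sum_i\int_{D_i}\sqrt{\alpha_i}\,\phi_i(u)\psi_i(w)\,du\Big)^2\le\sum_i\int_{D_i}\frac{\alpha_i\phi_i(u)^2\psi_i(w)^2}{k(u-w)}\,du. \tag{19}
$$
A Gaussian integration gives
$$
E\exp\frac{(v-\sigma Z)^2}{2(1+\sigma^2)}=\sqrt{1+\sigma^2}\;e^{v^2/2}.
$$
Using this in each coordinate, we obtain
$$
\int\frac{\psi_i(w)^2}{k(u-w)}\,dw=\frac{(1+\sigma^2)^d}{\phi_i(u)}.
$$
Integrating (19) over $w$ therefore bounds the squared norm in (18) by $(1+\sigma^2)^dW$. Hence $\boldsymbol p^T\boldsymbol\Sigma\boldsymbol p\le G_dW/2$, and by (15),
$$
\ell_+\ge\ell(\boldsymbol p)\ge\frac{2W}{G_d}\ge\frac{P(U)}{G_d}.
$$
Finally, put $u=\pi/2-\vartheta$. Since $\sin u\ge2u/\pi$, we have $1+\sin^2\vartheta=2-\sin^2u\le2e^{-2u^2/\pi^2}$. Integration gives $G_d\le\sqrt{8\pi}\,2^d/\sqrt d$.

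**Step 3: proof of (7).** The case $d=1$ is trivial because $g_1=1$, so let $m=d-1\ge1$. For a standard Gaussian vector $X$, consider the events $A_\theta=\{\langle X,\theta\rangle\ge t\}$ with $|\theta|=1$. Put
$$
Y=\tfrac12(|X|^2-t^2)_+,\qquad f=\frac{Y^{m/2}}{E[Y^{m/2}\mid A_\theta]}.
$$
By rotation invariance, $E[f\mid A_\theta]=1$ for every $\theta$. Lemma 2.1(b) gives $\ell_{\rm GK}\le Ef^2$ for every finite subfamily.

Let $t\to\infty$. Given $|X|>t$, the variable $Y$ has density proportional to $(1+2y/t^2)^{d/2-1}e^{-y}$ on $y>0$. By dominated convergence,
$$
E[Y^m\mid|X|>t]\to\Gamma(m+1).
$$
Given $A_\theta$, the variable $Y$ is the sum of the independent terms $|X^\perp|^2/2$ and $(\langle X,\theta\rangle^2-t^2)/2$. The first is a gamma variable of shape $m/2$, and the second converges in law to a unit exponential. By Fatou's lemma,
$$
\liminf_{t\to\infty}E[Y^{m/2}\mid A_\theta]\ge\frac{\Gamma(m+1)}{\Gamma(m/2+1)}.
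$$
It follows that $Ef^2\le(1+o(1))\,P(|X|>t)/g_d$.

For fixed $t$, finite subfamilies with increasingly dense directions have union probability tending to $P(|X|>t)$. This proves the first inequality in (7). The duplication formula and $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ give the second:
$$
g_d=\frac{2^{d-1}\,\Gamma(d/2)}{\sqrt\pi\,\Gamma(\frac{d+1}2)}\ge\frac{2^d}{\sqrt{2\pi d}}.\qquad∎
$$

## Appendix C. Proof of Theorem 3.3

**Step 1: proof of (8).** We keep the reduction and notation of Step 1 of Appendix B.

We use the following theorem of Chen [7]. If $F$ is a convex function of a standard Gaussian vector and $Ee^{\lambda F}<\infty$ for all $\lambda>0$, then $\lambda\mapsto\lambda^{-1}\log Ee^{\lambda F}$, with value $EF$ at $0$, is convex on $\mathbb R$. Since $1=\frac13(-1)+\frac23\cdot2$, the variable $r=e^F$ satisfies
$$
(Er)^3\,E[r^{-1}]\le E[r^2]. \tag{20}
$$

Let $B_{ij}=\int\sqrt{\alpha_i\phi_i\,\alpha_j\phi_j}$. By (16), $\Sigma_{ij}\le2B_{ij}$. Take $\boldsymbol c\ge0$ from Lemma 2.1(a) for this matrix $\boldsymbol B$, and put $L=\boldsymbol c^T\boldsymbol B\boldsymbol c=\boldsymbol c^T\boldsymbol\alpha$. Then $\ell_+\ge\ell(\boldsymbol c)\ge L/2$. By (2), the function $g=\sum_jc_j\sqrt{\alpha_j\phi_j}$ satisfies
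$$
\int g^2=L,\qquad\int g\sqrt{\phi_i}\ge\sqrt{\alpha_i}\quad\text{for all }i.
$$

Fix $i$, let $E_i$ denote expectation under the density $\phi_i$, and put $r=g/\sqrt{\phi_i}$. This is a finite nonnegative combination of exponentials of affine functions, so $\log r$ is convex and Lipschitz. Also $E_ir\ge\sqrt{\alpha_i}$ and $E_i[r^2]=L$. By (20),
$$
E_i[r^{-1}]\le L\,\alpha_i^{-3/2}.
$$
Write $L_i=\int_{D_i}g^2$, so that $\sum_iL_i=L$. Hölder's inequality gives
$$
p_i=E_i1_{D_i}\le\big(E_i[r^21_{D_i}]\big)^{1/3}\big(E_i[r^{-1}]\big)^{2/3}\le\frac{L_i^{1/3}L^{2/3}}{\alpha_i}.
$$
Summing and using (15),
$$
P(U)\le2L^{2/3}\sum_{i=1}^NL_i^{1/3}\le2N^{2/3}L\le4N^{2/3}\ell_+.
$$

**Step 2: proof of (9).** Let $Z_0,\dots,Z_N$ be independent standard normal variables. For $\sigma>0$ and large $t$, take
$$
A_i=\{Z_0\ge t-\sigma Z_i/t\},\qquad i=1,\dots,N.
$$
These events are exchangeable. Write $\alpha=P(A_1)$ and $\beta=P(A_1\cap A_2)$, and take $t$ so large that $N\alpha\le1$.

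We first bound $\ell_{\rm LP}$. Let $s=1+(N-1)\beta/\alpha\in[1,N]$, and write $s=k+\tau$ with $k=\lfloor s\rfloor$. Define another system of $N$ events as follows.

- With probability $N\alpha(1-\tau)/k$, a uniformly chosen set of $k$ events occurs.
- With probability $N\alpha\tau/(k+1)$, a uniformly chosen set of $k+1$ events occurs.
- Otherwise no event occurs.

Each event has probability $\alpha$, and each pair has probability $\alpha(s-1)/(N-1)=\beta$. Since $k\ge s/2$ and $s\ge N\beta/\alpha$,
$$
\ell_{\rm LP}\le N\alpha/k\le2\alpha^2/\beta. \tag{21}
$$

As $t\to\infty$, we have $Q(t-v/t)/Q(t)\to e^v$ for every real $v$. For $t\ge1$ this ratio is at most $e^{2|v|}$, because the normal hazard rate is at most $2t$ on $(-\infty,t]$. Conditioning on $Z_1,\dots,Z_N$ and using dominated convergence gives
$$
\frac{\alpha}{Q(t)}\to e^{\sigma^2/2},\qquad\frac{\beta}{Q(t)}\to Ee^{\sigma\min(Z_1,Z_2)}=2e^{\sigma^2/2}Q\Big(\frac\sigma{\sqrt2}\Big),\qquad\frac{P(U)}{Q(t)}\to Ee^{\sigma\max_{1\le i\le N}Z_i}.
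$$
Define $b>0$ by $Q(b)=1/N$. Then $\max_{1\le i\le N}Z_i\ge b$ with probability at least $1/2$. By (21),
$$
\liminf_{t\to\infty}\frac{P(U)}{\ell_{\rm LP}}\ge\frac12\,e^{\sigma b-\sigma^2/2}\,Q\Big(\frac\sigma{\sqrt2}\Big).
$$
Take $\sigma=2b/3$. For $x\ge0$, $Q(x)$ is within absolute constant factors of $e^{-x^2/2}/(1+x)$. Hence the right side is at least an absolute constant times $e^{b^2/3}/(1+b)$, and $e^{b^2/2}$ is at least an absolute constant times $N/(1+b)$.

The limit inferior is thus at least an absolute constant times $N^{2/3}(1+b)^{-5/3}$. Since $b\le\sqrt{2\log N}$, taking $t$ large proves (9). ∎
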